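# Tight Bounds for Weighted $\ell_k$ Norms of Flow-time on Unrelated Machines with Small Speed Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line preemptive scheduling on $m$ unrelated machines, where the objective is the weighted $\ell_k$ norm of flow-time and the on-line machines have speed $1+\varepsilon$. Anand, Garg and Kumar gave an $O(k/\varepsilon^{2+1/k})$-competitive algorithm. We show that, when the number of machines is unrestricted, the optimal ratio is $\Theta(k/\varepsilon^{2-1/k})$ for all $k\ge1$ and $0<\varepsilon\le 1/32$. Our results are the following.

- For $k\ge 1$ and $\varepsilon\le1$, a deterministic immediate-dispatch algorithm that knows $k$ and $\varepsilon$ is $64k/\varepsilon^{2-1/k}$-competitive against the non-migratory optimum.
- For $k\ge1$, $m\ge2$ and $\varepsilon\le1/32$, every on-line algorithm has ratio $\Omega(\min\{k,\log m\}/\varepsilon^{2-1/k})$. This holds for unit weights, and even if the algorithm is randomized and migrates jobs.
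- If all job densities lie in a known range $[1,\Delta]$, a variant of the algorithm replaces the factor $k$ in the upper bound by $O(\log(2m/\varepsilon)+\frac1k\log\Delta)$.

## 1 Introduction

The flow-time of a job is the time from its release to its completion. A schedule with small average flow-time may still starve some jobs, so it is common to minimize a weighted $\ell_k$ norm of the flow-times instead. We consider this objective on unrelated machines, where the size and the weight of a job depend arbitrarily on the machine that runs it.

Already for $k=1$, no on-line algorithm has a bounded competitive ratio [8]. One therefore gives the algorithm machines of speed $1+\varepsilon$ and compares it with an optimum of speed 1. In this model Anand, Garg and Kumar [2] used dual fitting to obtain a ratio of $O(1/\varepsilon)$ for $k=1$. Their main theorem for general $k$ (Theorem 5.1 of [2]) gives $O(k/\varepsilon^{2+1/k})$. Nguyen [13] later stated a bound of $O(k/\varepsilon^{1+1/k})$. The closest lower bound that we know of is $\Omega(k/\varepsilon^{1-O(1/k)})$, for algorithms that dispatch each job on arrival [1].

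We determine the dependence on both $k$ and $\varepsilon$, up to an absolute constant.

- For $\varepsilon\le 1$ we give a deterministic immediate-dispatch algorithm with ratio $64k/\varepsilon^{2-1/k}$ (Theorem 4.1). This improves the general bound of [2] by a factor of order $\varepsilon^{-2/k}$, and at $k=1$ it agrees with their $O(1/\varepsilon)$ bound.
- For $\varepsilon\le1/32$ and $m\ge2$ we prove a lower bound of $\Omega(\min\{k,\log m\}/\varepsilon^{2-1/k})$ for all on-line algorithms (Theorem 5.1). So our algorithm is optimal once $m\ge2^k$, and for fixed $k$ its exponent of $\varepsilon$ is optimal already on two machines.
- For densities in a known range $[1,\Delta]$, we reduce the factor $k$ to $O(\log(2m/\varepsilon)+\frac1k\log\Delta)$ whenever this is smaller (Theorem 6.1). We do not know whether the dependence on $\Delta$ is needed.

These results also settle the status of the bound stated in [13]. For $k<2$ our ratio is asymptotically smaller, and for $k=2$ the two agree. For each fixed $k>2$, Theorem 5.1 shows that no algorithm achieves $O(k/\varepsilon^{1+1/k})$, so that bound cannot hold as stated.

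The exponent comes from two separate losses. Suppose the optimum keeps all flow-times constant. Over a period of length about $1/\varepsilon^2$, an adversary can make the algorithm accumulate a backlog of about $1/\varepsilon$ jobs on one machine. It then fills that machine with tiny jobs, so that the backlog drains at rate $\varepsilon$ and waits for time about $1/\varepsilon^2$. In the $k$th power of the norm, the algorithm pays $\varepsilon^{-1}\cdot\varepsilon^{-2k}$ and the optimum pays $\varepsilon^{-2}$. The quotient is $\varepsilon^{-(2k-1)}$.

The upper bound keeps three ideas from [2]: dispatching ignores the ages of jobs, the extra speed is spent in two stages, and the dual variable of a job is its greedy cost. We change the dispatch rule so that it balances the $(k+1)$th powers of queue lengths at all density thresholds. The dual objective then pays for both the queue lengths and the processing times, in the proportion that we need. Dual feasibility loses a factor of order $\varepsilon^{-(k-1)}$, and so does the passage from queue lengths to flow-times. The corresponding steps of [2] each lose $\varepsilon^{-k}$.

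Section 4 gives the algorithm and its analysis. Section 5 proves the lower bound, and Section 6 treats large $k$.

## 2 Related Work

Speed augmentation is due to Kalyanasundaram and Pruhs [12]. Bansal and Pruhs [5] applied it to $\ell_k$ norms of flow-time on one machine. On unrelated machines, Chadha et al. [7] obtained a ratio of $O(1/\varepsilon^2)$ for weighted flow-time, and Im and Moseley [10] obtained $O(k/\varepsilon^{2+2/k})$ for weighted $\ell_k$ norms. Both bounds were improved in [2]. Nguyen's bound [13] is stated as a corollary of a result on general cost functions, which we do not use. For $k=1$, non-clairvoyant algorithms with migration achieve $O(1/\varepsilon^2)$ [9, 11].

Anand et al. [1] gave a $2/\varepsilon$-competitive algorithm for unweighted maximum flow-time, which delays its dispatch decisions. Our lower bound shows that delay gives no such guarantee for finite $k>1$. They also proved a lower bound of $\Omega(\log m)$ for maximum weighted flow-time at constant speed.

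Several of our ingredients are known. The dispatch rule is a time-dependent form of the greedy rule for $\ell_p$ load balancing [3]. Density classes and restarts are standard devices. The lower bound uses flexible jobs followed by machine-specific ones, as in [8], and repeated halving of the machine set, as in [4]. It ends with a stream of small jobs, as in [5]. Its random walk is modelled on the $\sqrt T$ regret lower bound for prediction with experts (see [6]). The proofs below do not rely on any of these results.

## 3 Preliminaries

There are $m$ machines and finitely many jobs. Job $j$ becomes known at its release date $r_j$. On machine $i$ it has size $p_{ij}>0$, weight $w_{ij}>0$ and *density* $d_{ij}=w_{ij}/p_{ij}$. A job may be forbidden on some machines, and such pairs $(i,j)$ are left out of all sums and minima. Jobs released together are handled one at a time.

Schedules are preemptive. They are also non-migratory, except for the on-line schedules of Section 5. If a schedule $\mathcal S$ runs $j$ on machine $i(j)$ and completes it at time $C_j$, we write $F_j=C_j-r_j$ and
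$$F^{\mathcal S,k}=\sum_j w_{i(j)j}F_j^k .$$
The objective is $(F^{\mathcal S,k})^{1/k}$, for a real number $k\ge1$. We let $\mathcal O$ be an optimal schedule of speed 1. A randomized algorithm is measured by its expected objective against an oblivious adversary.

On-line algorithms know $k$ and $\varepsilon\in(0,1]$. Throughout,
$$\eta=\varepsilon/2,\qquad \sigma=1+\eta\le 3/2,$$
so the on-line machines have speed $\sigma+\eta$. Logarithms are to base 2, and all hidden constants are absolute.

## 4 Weighted $\ell_k$ norm on Unrelated Machines

Section 4.1 describes the algorithm $\mathcal A$. In Section 4.2 we construct a feasible dual solution, and then bound the cost of $\mathcal A$ in terms of its value.

### 4.1 The algorithm

For each machine $i$ and threshold $\delta>0$ we maintain a *virtual queue* $U_i(\delta,t)$, which is initially zero. It increases by $p_{ij}$ when a job $j$ with $d_{ij}\ge\delta$ is dispatched to $i$, and it decreases at rate $\sigma$ while it is positive. The value at time $t$ includes the arrivals at $t$. As a function of $\delta$ it is a non-increasing step function, with steps only at job densities.

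Let $U_i^j(\delta)$ be the value of the queue just before $j$ is dispatched. On its arrival, $j$ is sent to a machine $i$ that minimizes
$$Q_{ij}=w_{ij}p_{ij}^k+\int_0^{d_{ij}}\!\!\int_0^{p_{ij}}\big(U_i^j(\delta)+u\big)^k\,du\,d\delta. \tag{4.1}$$

The *class* of $j$ on machine $i$ is $\lfloor\log d_{ij}\rfloor$. Each machine works at speed $\sigma+\eta$ on the highest class in which it has an unfinished job. Within a class it serves jobs in the order of their dispatch.

### 4.2 Analysis

We prove the following theorem.

**Theorem 4.1.** *For $k\ge1$ and $0<\varepsilon\le1$, algorithm $\mathcal A$ with speed $1+\varepsilon$ is $64k/\varepsilon^{2-1/k}$-competitive for the weighted $\ell_k$ norm of flow-time.*

We use a small variant of the relaxation in [2], shown in Figure 1. The variable $x_{ijt}$, defined for $t\ge r_j$, is the rate at which machine $i$ processes $j$ at time $t$. We write $\mu_{ijt}=\max\{t-r_j,\,p_{ij}\}$.

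| Primal LP | Dual LP |
|---|---|
| $\min\ \sum_{i,j}\int d_{ij}\,\mu_{ijt}^k\,x_{ijt}\,dt$ | $\max\ \sum_j\alpha_j-\sum_i\int\beta_{it}\,dt$ |
| $\sum_i\int (x_{ijt}/p_{ij})\,dt=1$ for all $j$ | $\alpha_j/p_{ij}-\beta_{it}\le d_{ij}\,\mu_{ijt}^k$ for all $i,j$ and $t\ge r_j$ |
| $\sum_jx_{ijt}\le1$ for all $i,t$, and $x\ge0$ | $\beta_{it}\ge0$ for all $i,t$ |

*Figure 1: The primal and dual programs.*

**Claim 4.1.** *The value of a feasible dual solution is at most $F^{\mathcal S,k}$ for every schedule $\mathcal S$ of speed 1.*

*Proof.* The rates $x_{ijt}$ of $\mathcal S$ are primal feasible. Whenever $x_{ijt}>0$ we have $\mu_{ijt}\le F_j$, so the primal value is at most $F^{\mathcal S,k}$. Now multiply each dual constraint by $x_{ijt}$, sum over $i$ and $j$, and integrate over $t$. ∎

With $i(j)$ denoting the machine chosen by $\mathcal A$, define
$$P=\sum_jw_{i(j)j}\,p_{i(j)j}^k,\qquad B=\sum_i\int\!\!\int_0^\infty U_i(\delta,t)^k\,d\delta\,dt .$$
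Our dual variables are
$$\alpha_j=\min_iQ_{ij},\qquad \beta_{it}=\Big(1+\frac\eta2\Big)\int_0^\infty U_i(\delta,t)^k\,d\delta .$$

**Lemma 4.1.** $\sum_j\alpha_j-\sum_i\int\beta_{it}\,dt=P+\frac\eta2B$.

*Proof.* Fix $i$ and $\delta$. The quantity $U_i(\delta,t)^{k+1}/(k+1)$ starts and ends at zero. It increases by $\int_0^{p_{ij}}(U_i^j(\delta)+u)^k\,du$ when $j$ joins this queue, and otherwise it decreases at rate $\sigma U_i(\delta,t)^k$. Equate the total increase with the total decrease, integrate over $\delta$ and sum over $i$. This gives $\sum_j\alpha_j=P+\sigma B$. Finally, $\sum_i\int\beta_{it}\,dt=(1+\eta/2)B$. ∎

**Lemma 4.2.** *Let $\gamma=4^k(3k/\eta)^{k-1}$. Then $(\alpha/\gamma,\beta/\gamma)$ is dual feasible.*

*Proof.* Put $\theta=\eta/(3k)$. For $a,b\ge0$, convexity gives $(a+b)^k\le(1-\theta)^{1-k}a^k+\theta^{1-k}b^k$. Moreover,
$$(1-\theta)^{k-1}\ge(1-\theta)^k\ge1-\frac\eta3\ge\frac1{1+\eta/2}.$$
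Hence
$$(a+b)^k\le\Big(1+\frac\eta2\Big)a^k+\Big(\frac{3k}\eta\Big)^{k-1}b^k. \tag{4.2}$$

Fix $i$, $j$ and $t\ge r_j$, and let $\mu=\mu_{ijt}$. A virtual queue decreases at rate at most $\sigma$. So for $0\le u\le p_{ij}$,
$$U_i^j(\delta)+u\le U_i(\delta,t)+\sigma(t-r_j)+p_{ij}\le U_i(\delta,t)+\tfrac52\mu .$$
Substituting this in (4.1) and applying (4.2), we get
$$\frac{\alpha_j}{p_{ij}}\le\frac{Q_{ij}}{p_{ij}}\le d_{ij}\mu^k+\beta_{it}+d_{ij}\Big(\frac{3k}\eta\Big)^{k-1}\Big(\frac52\mu\Big)^k\le\beta_{it}+\gamma\, d_{ij}\mu^k .\qquad ∎$$

Together with Claim 4.1, the two lemmas give a guarantee that depends only on the dispatch rule.

**Corollary 4.1.** *For every schedule $\mathcal S$ of speed 1, $P+\frac\eta2B\le\gamma F^{\mathcal S,k}$.*

We now turn to the actual flow-times. While a job waits, the real machine gains on the virtual queue at rate $\eta$. A long wait therefore implies a long virtual queue.

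**Lemma 4.3.** $F^{\mathcal A,k}\le\eta^{-k}P+4k\,\eta^{1-k}B$.

*Proof.* Fix a machine $i$, and consider only the jobs dispatched to it. Call $j$ *old* at time $t$ if $r_j+p_{ij}/\eta\le t<C_j$. Then
$$F_j^k\le(p_{ij}/\eta)^k+\int_{t:\,j\text{ is old}}k(t-r_j)^{k-1}\,dt. \tag{4.3}$$

Fix a class $c$ and write $U(t)=U_i(2^c,t)$. Let $V(t)$ be the remaining size of the released jobs of class at least $c$ in the real schedule. The functions $U$ and $V$ have the same jumps. While positive, they decrease at rates $\sigma$ and $\sigma+\eta$ respectively. So $U\ge V$ at all times, and $U-V$ grows at rate $\eta$ while $V>0$. Consequently, for every job $j$ of class $c$,
$$U(t)\ge V(t)+\eta(t-r_j)\qquad\text{for }r_j\le t<C_j. \tag{4.4}$$
In particular, such a job has age $t-r_j\le U(t)/\eta$.

We claim that the old jobs of class $c$ at time $t$ have total *original* size at most $U(t)$. Those that have not been started have total size at most $V(t)$. At most one unfinished job $j$ of class $c$ has been started. If it is old, then $p_{ij}\le\eta(t-r_j)$, which is at most $U(t)-V(t)$ by (4.4). This proves the claim.

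Jobs of class $c$ have $w_{ij}\le2^{c+1}p_{ij}$. Therefore
$$\sum_{j\text{ of class }c,\text{ old at }t}w_{ij}\,k(t-r_j)^{k-1}\le k\eta^{1-k}\,2^{c+1}U_i(2^c,t)^k\le4k\eta^{1-k}\int_{2^{c-1}}^{2^c}U_i(\delta,t)^k\,d\delta ,$$
where the last step uses monotonicity in $\delta$. Sum over $c$ and $i$, integrate over $t$, and apply (4.3). ∎

*Proof of Theorem 4.1.* By Lemma 4.3 and Corollary 4.1,
$$F^{\mathcal A,k}\le8k\eta^{-k}\Big(P+\frac\eta2B\Big)\le8k\eta^{-k}\gamma\,F^{\mathcal O,k}=\frac43\,(48k)^k\,\varepsilon^{1-2k}\,F^{\mathcal O,k}.$$
Since $\frac43\cdot48^k\le64^k$, the theorem follows. ∎

## 5 A Matching Lower Bound

In this section the on-line algorithm may use randomness, postpone its decisions and migrate jobs. It may even run a job on several machines at once. A job is complete when the fractions of it processed on the different machines add up to 1.

**Theorem 5.1.** *Let $k\ge1$, $m\ge2$ and $0<\varepsilon\le1/32$. On $m$ unrelated machines with unit weights, every on-line algorithm of speed $1+\varepsilon$ has competitive ratio $\Omega(\min\{k,\log m\}/\varepsilon^{2-1/k})$ for the $\ell_k$ norm of flow-time.*

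### 5.1 The instance

Let
$$h=\lfloor\min\{k,\log m\}\rfloor,\qquad g=\lfloor1/(32\varepsilon)\rfloor\ge1/(64\varepsilon).$$
We must prove a ratio of $\Omega(hg^{2-1/k})$. If $hg<192$, then $hg^{2-1/k}$ is bounded by a constant, and a single job already gives ratio at least $1/(1+\varepsilon)$. So assume $hg\ge192$, and set
$$N=hg^2,\qquad L_0=\frac{hg}{64},\qquad R_0=\frac1\varepsilon\Big(\frac{L_0}2\Big)^{1+1/k},\qquad H=\begin{cases}\lceil N/\varepsilon\rceil&\text{if }k>1,\\ \lfloor L_0/(2\varepsilon)\rfloor&\text{if }k=1.\end{cases}$$
Let $M$ be the least integer such that $M\ge R_0^k(2N)^{k+1}$ and, if $k>1$, also $M^{k-1}\ge H$.

We use $2^h$ of the machines and label them by the strings in $\{0,1\}^h$. For $t=0,\dots,N-1$, *round* $t$ is the interval $[t,t+1)$. The rounds form $h$ consecutive *phases* of $g^2$ rounds each. Phase $\ell$ chooses the $\ell$th bit of a random machine $z$.

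**The random choices.** Each phase has its own independent random walk, which starts at $1/2$. Let $x_t$ be the value of the current walk during round $t$. The round is *live* if $0<x_t<1$. At the end of a live round the walk moves up or down by $1/(2g)$, with equal probability. Once it reaches 0 or 1 it stays there.

At the end of phase $\ell$ we set $z_\ell=1$ with probability equal to the final value of the walk, and $z_\ell=0$ otherwise. The walk is a martingale, so its current value is always the conditional probability that $z_\ell=1$.

A machine is *active* in phase $\ell$ if its label begins with $z_1\cdots z_{\ell-1}$. The active machines form pairs $(a,b)$ whose labels differ only in bit $\ell$, with $a_\ell=1$ and $b_\ell=0$.

**The jobs.** There are three kinds of jobs, all of weight 1.

1. In a live round $t$, each pair $(a,b)$ receives a *stream* of $M$ jobs, released at times $t,\ t+\frac1M,\dots,\ t+\frac{M-1}M$. Each has size $(1-x_t)/(2M)$ on $a$ and size $x_t/(2M)$ on $b$, and is forbidden elsewhere.

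2. At time $t+1$, each machine $i$ that was active in round $t$ receives a *filler* of size $1-f_{it}$, which can run only on $i$. Here, for each pair,
$$(f_{at},f_{bt})=\begin{cases}(0,\ x_t/2)&\text{if the walk moves up at the end of round }t,\\ ((1-x_t)/2,\ 0)&\text{if it moves down},\\ (0,\ 0)&\text{if round }t\text{ is not live.}\end{cases}$$

3. The *final stream* consists of $HM$ jobs of size $1/M$ that can run only on $z$. They are released $1/M$ apart, starting at time $N+1$.

This distribution has finite support and does not depend on the algorithm. Each job is determined by the random choices made up to its release date.

### 5.2 Analysis

We first bound the optimum.

**Lemma 5.1.** *Every instance in the support satisfies $(F^{\mathcal O,k})^{1/k}\le16g^{2/k}$.*

*Proof.* Run the stream of a pair $(a,b)$ on $b$ if the walk moves up at the end of its round, and on $a$ otherwise. Every stream job starts at its release and has flow-time at most $1/M$. Fillers are served in order of release in the remaining time.

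In round $t$, an active machine $i$ has time $1-f_{it}\ge1/2$ for fillers. If its filler backlog at the start of the round is $v$, then after the next filler arrives the backlog is $\max\{v,1-f_{it}\}$. So the backlog never exceeds 1, and each filler has flow-time at most 2. All fillers are complete by time $N+1$, so they do not conflict with the final stream.

There are at most $2^{h+1}g^2$ fillers. There are at most $2^hg^2$ streams before the final one, and each costs at most $M^{1-k}\le1$. The final stream costs $HM^{1-k}$. For $k>1$ this is at most 1. For $k=1$ we have $h=1$, and the cost is $H\le g/(128\varepsilon)\le g^2$. Altogether $F^{\mathcal O,k}\le2^{k+h+2}g^2$, and the lemma follows from $h\le k$. ∎

Let $R$ be the $\ell_k$ norm of the on-line schedule. Expectations are over both the instance and the algorithm. We will show that $\mathbb E[R]\ge R_0$, so suppose for a contradiction that $\mathbb E[R]<R_0$. The first consequence is that the algorithm must keep up with the streams.

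**Claim 5.1.** *Let $\xi=2(R^k/M)^{1/(k+1)}$. At any integer time, each stream (including the final one) has at most $\xi M$ unfinished jobs that were released before that time. Moreover, $\mathbb E[\xi]\le1/N$.*

*Proof.* Suppose there are $u$ such jobs. Taken from the latest to the earliest, they have flow-times at least $1/M,2/M,\dots,u/M$. Hence
$$R^k\ge\frac u2\Big(\frac u{2M}\Big)^k=M\Big(\frac u{2M}\Big)^{k+1},$$
which gives $u\le\xi M$. Since $\xi$ is a concave increasing function of $R$, we have $\mathbb E[\xi]\le2(R_0^k/M)^{1/(k+1)}\le1/N$. ∎

Machine $z$ is active in every round. Let $y_t\le1/2$ be the work that the algorithm does on $z$ during round $t$ on stream jobs released in that round. Write $f_t=f_{zt}$. The next lemma shows that, in expectation, the algorithm puts more stream work on $z$ than the schedule of Lemma 5.1 does.

**Lemma 5.2.** $\mathbb E\big[\sum_{t=0}^{N-1}(y_t-f_t)\big]\ge hg/16-1/8$.

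*Proof.* Fix a round $t$ in phase $\ell$. Condition on the random bits of the algorithm, on all random choices made up to time $t$, and on the later bits $z_{\ell+1},\dots,z_h$. This fixes $x=x_t$, the pair $(a,b)$ that contains $z$, and everything the algorithm does during round $t$. The later bits are independent of phase $\ell$, so $z=a$ with conditional probability $x$.

If the round is not live, then $y_t=f_t=0$. Suppose it is live. Consider a job of this pair's stream that is completed within the round, with a fraction $\phi$ processed on $a$. Its contribution to the conditional expectation of $y_t$ is
$$x\cdot\phi\,\frac{1-x}{2M}+(1-x)\cdot(1-\phi)\,\frac{x}{2M}=\frac{x(1-x)}{2M},$$
whatever the value of $\phi$. Let $u$ be the number of jobs of this stream that are unfinished at time $t+1$. Then the conditional expectation of $y_t$ is at least $x(1-x)/2-u/(8M)$.

After an upward move, $z=b$ with probability $1-x-\frac1{2g}$. After a downward move, $z=a$ with probability $x-\frac1{2g}$. So the conditional expectation of $f_t$ is
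$$\frac12\Big(1-x-\frac1{2g}\Big)\frac x2+\frac12\Big(x-\frac1{2g}\Big)\frac{1-x}2=\frac{x(1-x)}2-\frac1{8g}.$$
Removing the conditioning and using Claim 5.1, we obtain
$$\mathbb E[y_t-f_t]\ge\frac{\Pr[\text{round }t\text{ is live}]}{8g}-\frac1{8N}. \tag{5.1}$$

After $n$ rounds of a phase, the expected squared distance of the walk from $1/2$ is at most $n/(4g^2)$. So the walk has reached 0 or 1 with probability at most $n/g^2$. A phase therefore has at least $\sum_{n=0}^{g^2-1}(1-n/g^2)\ge g^2/2$ live rounds in expectation. Summing (5.1) over all rounds proves the lemma. ∎

Define
$$L=\sum_{t=0}^{N-1}(y_t-f_t)-\varepsilon N-(1+\varepsilon)-\xi .$$
We always have $L\le N$. Since $\varepsilon N\le hg/32$ and $hg\ge192$, Lemma 5.2 gives
$$\mathbb E[L]\ge\frac{hg}{32}-3\ge L_0. \tag{5.2}$$

**Lemma 5.3.** *For every integer $\tau$ with $0\le\tau\le H$, we have $R^k\ge(\tau+1)^k(L-\varepsilon\tau)$.*

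*Proof.* The fillers of machine $z$ have total size $N-\sum_tf_t$. By time $N+1+\tau$ this machine has done at most $(1+\varepsilon)(N+1+\tau)$ work. At least $\sum_ty_t$ of it went to the streams of the rounds. By Claim 5.1, at least $\tau-\xi$ of it went to the final stream. So at least $L-\varepsilon\tau$ filler work remains.

Each filler has size at most 1 and is released by time $N$. Hence at least $L-\varepsilon\tau$ fillers have flow-time at least $\tau+1$. ∎

*Proof of Theorem 5.1.* First let $k>1$. Whenever $L>0$, apply Lemma 5.3 with $\tau=\lfloor L/(2\varepsilon)\rfloor\le H$. This shows that, for every outcome,
$$R\ge\frac1\varepsilon\Big(\frac{\max\{L,0\}}2\Big)^{1+1/k}.$$
The right side is convex and non-decreasing in $L$, so (5.2) gives $\mathbb E[R]\ge R_0$.

For $k=1$, take $\tau=H$. Then $\mathbb E[R]\ge(H+1)(L_0-\varepsilon H)\ge L_0^2/(4\varepsilon)=R_0$.

In both cases the assumption $\mathbb E[R]<R_0$ is contradicted. Hence on some instance in the support the algorithm has expected objective at least $R_0$. By Lemma 5.1 and $1/\varepsilon\ge32g$, its competitive ratio is at least
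$$\frac{R_0}{16g^{2/k}}\ge\frac{32g\,(hg/128)^{1+1/k}}{16g^{2/k}}\ge\frac{hg^{2-1/k}}{8192}.\qquad ∎$$

Theorems 4.1 and 5.1 together give our main result.

**Corollary 5.1.** *For $k\ge1$, $0<\varepsilon\le1/32$ and $m\ge2^k$, the optimal competitive ratio at speed $1+\varepsilon$ is $\Theta(k/\varepsilon^{2-1/k})$. This holds for deterministic and for randomized algorithms, and for unit as well as arbitrary weights.*

## 6 Extension to Large $k$

The lower bound stops growing linearly in $k$ once $k$ exceeds $\log m$. We now prove a similar upper bound when all densities lie in a range $[1,\Delta]$ that is known in advance. Put
$$\rho=\Delta^{1/k},\qquad q=\log\frac{m\rho}\eta=\log\frac{2m}\varepsilon+\frac{\log\Delta}k\ \ge1 .$$

**Theorem 6.1.** *Let $k\ge1$ and $0<\varepsilon\le1$, and suppose all densities lie in a known range $[1,\Delta]$. There is a deterministic immediate-dispatch algorithm of speed $1+\varepsilon$ with competitive ratio $O(\min\{k,q\}/\varepsilon^{2-1/k})$.*

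For $k\le q$ this follows from Theorem 4.1, so we assume $k>q$.

### 6.1 The algorithm

Let $\omega_{ij}=d_{ij}^{1/k}\in[1,\rho]$. A job $j$ on machine $i$ then costs $p_{ij}(\omega_{ij}F_j)^k$. Define the *modified weights* $w'_{ij}=p_{ij}\omega_{ij}^q$, whose densities $\omega_{ij}^q$ lie in $[1,\rho^q]$.

Algorithm $\mathcal B$ works in *epochs*, which are disjoint half-open time intervals. An epoch begins at the first release date that lies in no earlier epoch, and all virtual queues are then reset to zero. Within the epoch, jobs are dispatched by rule (4.1), with exponent $q$ in place of $k$ and with the modified weights and densities.

The *height* of an epoch is the largest value of $\delta^{1/q}U_i(\delta,t)$ seen in it so far, over all $i$ and $\delta$. The epoch ends as soon as its length reaches $2/\eta$ times its height. Thus an epoch $e$ of final height $Y_e$ has length exactly $2Y_e/\eta$.

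Each real machine always runs an unfinished job of highest density, regardless of epochs.

### 6.2 Analysis

We compare both $F^{\mathcal B,k}$ and $F^{\mathcal O,k}$ with $\sum_eY_e^{k+1}$.

**Lemma 6.1.** $F^{\mathcal B,k}\le\frac{20m}\eta\big(\frac4\eta\big)^k\sum_eY_e^{k+1}$.

*Proof.* Let $j$ be dispatched to $i$, and write $\omega=\omega_{ij}$. Let $I$ be the longest interval with right endpoint $C_j$ throughout which $i$ has an unfinished job of density at least $d_{ij}$. Then $I\supseteq[r_j,C_j)$. Throughout $I$ the machine works on jobs of density at least $d_{ij}$, all of them released in $I$.

The jobs of this kind that are released in an epoch $e$ join the virtual queue with threshold $\omega^q$. During $e$ this queue never exceeds $Y_e/\omega$. So those released in $I\cap e$ have total size at most $\sigma|I\cap e|+Y_e/\omega$. It follows that
$$(\sigma+\eta)|I|\le\sigma|I|+\sum_{e:\,e\cap I\ne\emptyset}\frac{Y_e}\omega .$$
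An epoch contained in $I$ contributes at most $Y_e=\eta|e|/2$ to the sum, so these epochs together contribute at most $\eta|I|/2$. At most two other epochs meet $I$. Let $e(j)$ be an epoch of greatest height among all those that meet $I$. Then
$$\omega F_j\le\omega|I|\le4Y_{e(j)}/\eta .$$

Since $\omega\ge1$, every job with $e(j)=e$ is processed within distance $4Y_e/\eta$ of $e$. All of these jobs are therefore processed in one window of length $10Y_e/\eta$. The machines have speed at most 2, so the total size of these jobs is at most $20mY_e/\eta$. Each unit of this size costs at most $(4Y_e/\eta)^k$. ∎

**Lemma 6.2.** $\sum_eY_e^{k+1}\le(288q/\eta)^k\,F^{\mathcal O,k}$.

*Proof.* If $\mathcal O$ runs $j$ on machine $i$ with flow-time $F_j^*$, write $p_j^*=p_{ij}$ and $v_j=\omega_{ij}F_j^*$. Then $F^{\mathcal O,k}=\sum_jp_j^*v_j^k$.

Fix an epoch $e$ of height $Y$. Consider the instance that consists of the jobs released in $e$, with the modified weights, and let its virtual queues drain after $e$ ends. Apply Corollary 4.1 to this instance, with exponent $q$ and with $\mathcal S$ the restriction of $\mathcal O$. Since $2/\eta\le3q/\eta$, its quantity $B$ satisfies
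$$B\le(12q/\eta)^q\sum_{j\in e}p_j^*v_j^q. \tag{6.1}$$

The height is attained at some machine $i$, time $t$ and threshold $\delta\in[1,\rho^q]$. Let $u=U_i(\delta,t)=Y\delta^{-1/q}\ge Y/\rho$. At time $t$, every queue of $i$ with threshold at most $\delta$ has length at least $u$. These queues drain at rate $\sigma$, so
$$B\ge\frac{\delta\,u^{q+1}}{\sigma(q+1)}\ge\frac{Y^{q+1}}{3q\rho}. \tag{6.2}$$

Put $\lambda=\eta Y/(288q)$, and note that $24^q=12^q\,2^q\ge12q\cdot m\rho/\eta$. From (6.1) and (6.2),
$$\sum_{j\in e}p_j^*v_j^q\ge\frac{24^q}{3q\rho}\,Y\lambda^q\ge\frac{4m}\eta\,Y\lambda^q .$$

A job with $v_j\le\lambda$ has $F_j^*\le\lambda\le Y/\eta$. So $\mathcal O$ processes all such jobs of $e$ in a window of length $3Y/\eta$, and they contribute at most $(3m/\eta)Y\lambda^q$ to the sum. The jobs with $v_j>\lambda$ therefore contribute at least $Y\lambda^q$. As $k>q$,
$$\sum_{j\in e}p_j^*v_j^k\ge Y\lambda^k=\Big(\frac\eta{288q}\Big)^kY^{k+1}.$$
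Summing over the epochs proves the lemma. ∎

*Proof of Theorem 6.1.* By Lemmas 6.1 and 6.2, the competitive ratio of $\mathcal B$ is at most $(20m/\eta)^{1/k}\cdot1152q/\eta^2$. Since $k>q\ge\log(m/\eta)$, we have $(m/\eta)^{1/k}\le2$ and $\varepsilon^{1/k}\ge1/2$. The ratio is thus $O(q/\varepsilon^{2-1/k})$. ∎

**Corollary 6.1.** *Suppose all densities lie in a known range $[1,\Delta]$.*

1. *For every $k\ge1$ and $\varepsilon\le1$, a ratio of $O\big((\log(2m/\varepsilon)+\sqrt{\log\Delta})/\varepsilon^2\big)$ is achievable.*
2. *Let $k\ge2$, $\varepsilon\le1/32$, $m\ge1/\varepsilon$ and $\Delta=m^{Ck}$, where $C$ is a sufficiently large absolute constant. Then the optimal ratio is $\Theta(\min\{k,\log m\}/\varepsilon^{2-1/k})$.*

*Proof.* The first part follows from $\min\{k,\frac1k\log\Delta\}\le\sqrt{\log\Delta}$.

In the second part $q=O(\log m)$, which gives the upper bound. The instances of Section 5 have unit weights and sizes in $[1/(4gM),1]$, so their densities lie in $[1,4gM]$. For $k\ge2$, the choice of $M$ gives $4gM\le(h/\varepsilon)^{O(k)}\le m^{O(k)}$. Hence these instances are admissible, and Theorem 5.1 gives the lower bound. ∎
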